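# Optimal Complexity of LMO-based Optimizers: Beyond a Single Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many stochastic gradients are needed to find a stationary point under the ABC condition in the geometries of normalized SGD, signSGD and Muon. Shulgin et al. (2026) bounded this number for momentum methods built on a *Linear Minimization Oracle* (LMO). We sharpen their theorem for the same methods, removing the constant $B$ from the $\varepsilon^{-4}$ term, and show that the new bound is tight for these methods. The methods themselves turn out to be suboptimal. On $r\times n$ matrices with $r\le n$, Muon with any constant step size, momentum and batch size pays a factor $rB$ for multiplicative noise. Randomly interleaving its steps with Euclidean ones reduces this factor to $\sqrt r\,B$. A lower bound for all randomized algorithms matches the resulting complexity in every parameter for $B\ge1$, up to constants in the Euclidean and spectral norms and up to logarithms in the $\ell_\infty$ norm. The results cover heavy-tailed noise with a finite $p$-th moment, where $\sqrt r$ becomes $r^{p/(3p-2)}$.

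## 1. Introduction

Normalized SGD, signSGD and Muon (Jordan et al., 2024) are steepest-descent methods in different norms. Their gradient noise often grows with the loss or with the gradient. The ABC condition of Khaled & Richtárik (2023) allows for both:
$$\mathbb E\|g(x)\|_2^2\le 2A(f(x)-f_{\inf})+B\|\nabla f(x)\|_2^2+C. \tag{1}$$

**From Convergence to Optimal Complexity.** Shulgin et al. (2026) proved that momentum LMO methods converge under (1). The leading term of their complexity bound (Theorems 6.1 and A.3 there) has order
$$\frac{\rho^2L\,(A_{\rm eff}\Delta_0+C)^2}{A_{\rm eff}\,\varepsilon^4},\qquad A_{\rm eff}=A+L\bar\kappa^2(B-1)_+ . \tag{2}$$
Here $L$ is the smoothness constant, $\Delta_0$ is the initial gap, and $\rho,\bar\kappa$ compare the chosen norm with the Euclidean one. They give no lower bound.

**Why a Second Geometry Helps.** A low-rank component of the gradient can dominate its Euclidean norm. Under (1), that component can generate enough noise to hide a high-rank component that carries most of the nuclear norm. An LMO method must average many samples to see through this noise. But a large Euclidean gradient is also an opportunity for cheap Euclidean progress. Balancing the two effects gives the optimal complexity.

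Our contributions are:

- **A tight analysis of momentum LMO methods.** We replace (2) by $\rho^2L\Delta_0(A\Delta_0+C)/\varepsilon^4$ plus an $\varepsilon^{-2}$ term, and show that no constant tuning does better (Theorems 5.2 and 6.1).
- **A faster method.** Mixing LMO and Euclidean steps reduces the dimension factor in front of $B$ to its square root (Theorem 5.1(a)).
- **Matching lower bounds.** In large dimension, no randomized algorithm improves on the mixed method in any of the three geometries, apart from logarithms for $\ell_\infty$ (Theorem 5.1(b,c)).

The table compares orders of magnitude in the spectral geometry for $B\ge2$. We write $\mathcal T=L\Delta_0/\varepsilon^2$ and $\sigma^2=A\Delta_0+C$.

| Result | Stochastic gradients |
|---|---|
| Muon (Shulgin et al., 2026) | $rB\mathcal T^2+r\mathcal T\sigma^2/\varepsilon^2+rLC^2/(A_{\rm eff}\varepsilon^4)$ |
| SGD (Khaled & Richtárik, 2023), after converting norms | $rB\mathcal T+r^2\mathcal T\sigma^2/\varepsilon^2$ |
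| Muon, upper and lower bound (this work) | $rB\mathcal T+r\mathcal T\sigma^2/\varepsilon^2$ |
| Mixed method, and lower bound for all methods (this work) | $\sqrt r\,B\mathcal T+r\mathcal T\sigma^2/\varepsilon^2$ |

## 2. Related Work and Background

### 2.1. LMO-Based Optimization

**Upper and Lower Bounds.** The standard momentum analysis is due to Cutkosky & Mehta (2020). Pethick et al. (2025) and Kovalev (2025) extended it to general norms. Euclidean lower bounds were proved by Carmon et al. (2020) and Arjevani et al. (2023). For heavy-tailed noise measured in the nuclear norm, Zhang & Lin (2026) and Hübler et al. (2026) show that Muon has the optimal rank dependence. Their lower bounds concern noise with a uniformly bounded moment. Our lower bound for the $A$ and $C$ terms adapts this line of work. The new part is the $B$ term, which needs two interacting hard functions.

**Combining Update Rules.** Bolatov et al. (2026) alternate spectral and sign steps and obtain a bound that interpolates between those of Muon and Lion. Shen et al. (2026) study a switch from Muon to gradient descent. Choosing between a large and a small batch by a coin flip is familiar from PAGE (Li et al., 2021). We know of no earlier result in which mixing geometries lowers the worst-case dimension exponent under (1).

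### 2.2. Noise That Grows with the Gradient

In Euclidean geometry, multiplicative noise is known to preserve the $\varepsilon^{-2}$ rate for SGD (Vaswani et al., 2019; Khaled & Richtárik, 2023) and for normalized methods with sufficiently large batches (Liu & Zhou, 2025; Lobanov & Koloskova, 2026). Yu et al. (2026) and Zhang & Lin (2026) also absorb such noise by batching, under coordinatewise, weighted or dual-norm assumptions. Applied to (1) with $A=0$ and $B\ge 2$ in the spectral geometry, Theorem 3.2 of Zhang & Lin requires batches of order $r^2B$.

## 3. Preliminaries and Assumptions

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual norm $\|\cdot\|_\star$, and suppose
$$\|v\|_\star\le\rho\|v\|_2,\qquad \|v\|_2\le\bar\kappa\|v\|_\star,\qquad \chi:=\rho\bar\kappa\ge1 .$$
By duality, $\|x\|_2\le\rho\|x\|$ and $\|x\|\le\bar\kappa\|x\|_2$. For the Euclidean, $\ell_\infty$ and spectral norms we take $\bar\kappa=1$ and $\rho=1,\sqrt d,\sqrt r$ respectively. Matrices have size $r\times n$ with $r\le n$.

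The objective is $L$-smooth: $\|\nabla f(x)-\nabla f(y)\|_\star\le L\|x-y\|$. Put $\Delta(x)=f(x)-\inf f$, and assume $\Delta(x^0)\le\Delta_0$ at $x^0=0$. Smoothness gives the standard inequality
$$\|\nabla f(x)\|_\star^2\le 2L\Delta(x). \tag{3}$$

**Stochastic Oracle.** Each call returns an unbiased gradient estimate $g(x)$, using fresh randomness. For some $p\in(1,2]$,
$$\big(\mathbb E\|g(x)-\nabla f(x)\|_2^p\big)^{2/p}\le 2A\Delta(x)+\beta^2\|\nabla f(x)\|_2^2+C. \tag{4}$$
Condition (1) implies (4) with $p=2$ and $\beta^2=(B-1)_+$. For $B\ge1$ the two are equivalent. Throughout,
$$q=\frac p{p-1},\qquad \nu=\frac{2p}{3p-2},\qquad \sigma^2=A\Delta_0+C,\qquad \mathcal T=\frac{L\Delta_0}{\varepsilon^2}\ge1 .$$
Note that $1/\nu=1/2+1/q$ and $1\le\nu<2\le q$. The symbols $\lesssim,\gtrsim$ hide factors depending only on $p$.

**Complexity.** Let $\mathfrak N(\varepsilon)$ be the least $N$ for which some randomized algorithm, using at most $N$ oracle calls, outputs $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|_\star\le\varepsilon$ on every instance satisfying these assumptions. For a sequence of iterates, write
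$$\mathcal G_K=\frac1K\sum_{k<K}\mathbb E\|\nabla f(x^k)\|_\star .$$

## 4. Algorithm Family

Let $\mathrm{LMO}(v)\in\arg\min_{\|u\|\le1}\langle v,u\rangle$, and let $g_b(x)$ be the average of $b$ oracle calls.

**Momentum LMO.** For $\alpha\in(0,1]$ and $\gamma>0$,
$$m^{k+1}=(1-\alpha)m^k+\alpha g_b(x^k),\qquad x^{k+1}=x^k+\gamma\,\mathrm{LMO}(m^{k+1}). \tag{5}$$
This is the family studied by Shulgin et al. (2026).

**Mixed LMO.** For integers $t,b\ge1$, flip an independent coin at each iteration and set
$$x^{k+1}=\begin{cases}x^k+\gamma\,\mathrm{LMO}(g_{tb}(x^k))&\text{with probability }\frac1{t+1},\\[4pt] x^k-\dfrac{\gamma}{\bar\kappa\sqrt t}\,\dfrac{g_b(x^k)}{\|g_b(x^k)\|_2}&\text{otherwise,}\end{cases} \tag{6}$$
where $0/0=0$. The two branches use the same number of samples in expectation.

## 5. Main Result

Define
$$\boxed{N^\star=\frac{L\Delta_0}{\varepsilon^2}\Big[1+\chi^\nu(\beta^\nu+\beta^q)+\Big(\frac{\rho\sigma}{\varepsilon}\Big)^q\Big].} \tag{7}$$

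**Theorem 5.1 (Optimal complexity).**

*(a) For every norm, $\mathfrak N(\varepsilon)\lesssim N^\star$. This is attained by method (6), with $O(\mathcal T)$ calls to the LMO.*

*There are universal constants $c_0,c_1$ such that the following holds whenever $\mathcal T\ge c_0$, with $k=\lceil c_1\chi^\nu\mathcal T\log(2N^\star)\rceil$.*

*(b) $\mathfrak N(\varepsilon)\gtrsim N^\star$ for the Euclidean norm if $d\ge2k$, and for the spectral norm if $n\ge(r+1)k$ or $r\ge2k$.*

*(c) For the $\ell_\infty$ norm with $d\ge3k$, the same lower bound holds with the middle term of (7) divided by $\log^{O(q)}(2N^\star)$.*

Since $\nu<2$, the conditions $r\ge2k$ and $d\ge3k$ hold for all large $r$ and $d$ when the other parameters are fixed. In particular, square matrices are covered.

The next theorem sharpens the master bound of Shulgin et al. for the unmodified method.

**Theorem 5.2 (Master bound for momentum).** *Let $E_0=\mathbb E\|m^0-\nabla f(x^0)\|_\star$ and $w=12q\rho(\alpha/b)^{1/q}$. If $b/\alpha\ge(24q\chi\beta)^q$ and $K\ge1/\alpha$, then (5) satisfies*
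$$\mathcal G_K\le\frac{4\Delta_0}{\gamma K}+\frac{8E_0}{\alpha K}+\frac{16L\gamma}{\alpha}+4w\sqrt C+6Aw^2\gamma K. \tag{8}$$

For $p=2$ and their schedule $\alpha=\alpha_0K^{-1/2}$, $\gamma=\gamma_0K^{-3/4}$, the hypotheses hold for all large $K$. The result is a $K^{-1/4}$ rate whose constant does not involve $B$.

### 5.1. Proof Sketch

We outline Theorem 5.1 for $p=2$, $\sigma=0$, $\bar\kappa=1$ and $\beta\ge1$. Full proofs are in the appendices.

**Step 1: The Cost of an LMO Step.** Let $a=\|\nabla f(x)\|_2$. Noise reduces the progress of an LMO step by about $\gamma\chi\beta a/\sqrt{tb}$. Absorbing this loss into $\gamma\|\nabla f(x)\|_\star$ requires $tb\approx\chi^2\beta^2$.

**Step 2: Euclidean Steps Cover That Cost.** At the same point, a Euclidean step is $t$ times more likely and gains about $\gamma a/\sqrt t$ when $b\approx\beta^2$. The weighted gain $\gamma a\sqrt t$ covers the loss once $t\approx\chi$, whatever the value of $a$. So $tb\approx\chi\beta^2$ suffices.

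**Step 3: A Decoy Shows That This Is Optimal.** We add two hard functions on orthogonal subspaces. The *target* has $\mathcal T$ stages and a gradient of Euclidean size $\varepsilon/\chi$. The *decoy* has $t\mathcal T$ stages and a gradient of Euclidean size $\varepsilon/\sqrt t$. Until the decoy is solved, its gradient permits noise that hides the target. Solving the decoy costs $t\beta^2\mathcal T$ samples, and solving the target through the noise costs $\chi^2\beta^2\mathcal T/t$. At $t=\chi$, both equal $\chi\beta^2\mathcal T$.

## 6. Complexity Analysis

**Theorem 6.1 (Complexity of momentum LMO).** *Consider (5) with $m^0=0$.*

*(a) Let $M_0=\max\{1,(24q\chi\beta)^q,(300q\rho\sigma/\varepsilon)^q\}$. For every norm and every batch size $b\le M_0$, the choices*
$$\alpha=b/M_0,\qquad K=\lceil1600\,\mathcal T/\alpha\rceil,\qquad \gamma=20\Delta_0/(\varepsilon K)$$
*give $\mathcal G_K\le\varepsilon$ with*
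$$Kb\lesssim\mathcal T\big[1+(\chi\beta)^q+(\rho\sigma/\varepsilon)^q\big]. \tag{9}$$

*(b) Take the $\ell_\infty$ norm with $d\ge2$ or the spectral norm with $r\ge2$, and let $\mathcal T\ge c_0$. If $(\alpha,\gamma,b,K)$ guarantees $\mathcal G_K\le\varepsilon$ on all instances with $A=C=0$, then $Kb\gtrsim\mathcal T[1+(\chi\beta)^q]$.*

Together with the last term of the lower bound in Theorem 5.1, part (b) shows that (9) is tight for (5) in large dimension.

### 6.1. Strong Growth

Let $A=C=0$ and $\beta\ge1$. The momentum method needs order $\beta^q\mathcal T r^{p/(2p-2)}$ samples in the spectral geometry. The optimal order is $\beta^q\mathcal T r^{p/(3p-2)}$. For $p=2$ the ratio is $\sqrt r$. As $p\downarrow1$ the first exponent diverges, while the second stays below one.

If $\sigma>0$ is fixed and $\varepsilon\to0$, the last terms of (7) and (9) dominate. Both methods are then optimal.

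### 6.2. $\tau$-Nice Sampling

Treat a mini-batch drawn without replacement as one oracle call. In the notation of Shulgin et al., $\beta=0$ and $C=2A\Delta_{\inf}$. Their leading term is $\rho^2LA\max\{\Delta_0,\Delta_{\inf}\}^2/\varepsilon^4$. Theorem 6.1(a) replaces the squared maximum by $\Delta_0(\Delta_0+\Delta_{\inf})$.

## 7. Conclusion

Under the ABC condition, momentum LMO methods are optimal in $A$ and $C$ but not in $B$. Adding Euclidean steps closes the gap.

The minimax lower bounds concern gradient-only oracles in large dimension, and correspond to $B\ge1$ when $p=2$. They do not exclude gains from extra structure such as smooth finite-sum components. Removing the logarithm in the $\ell_\infty$ case remains open.

## References

- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- von Bahr, Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 1965.
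- Bolatov et al. LionMuon: Alternating spectral and sign descent for efficient training. arXiv:2605.19811, 2026.
- Carmon, Duchi, Hinder, Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- Chewi, Bubeck, Salim. On the complexity of finding stationary points of smooth functions in one dimension. *ALT*, 2023.
- Cutkosky, Mehta. Momentum improves normalized SGD. *ICML*, 2020.
- Hübler, Pethick, Sra. Free heavy-tailed lunch for Muon. arXiv:2606.14560, 2026.
- Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.
- Karimireddy, Rebjock, Stich, Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.
- Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*, 1977.
- Khaled, Richtárik. Better theory for SGD in the nonconvex world. *TMLR*, 2023.
- Kovalev. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. 2025.
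- Lenglart. Relation de domination entre deux processus. *Ann. Inst. H. Poincaré B*, 1977.
- Li, Bao, Zhang, Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.
- Liu, Zhou. Nonconvex stochastic optimization under heavy-tailed noises: Optimal convergence without gradient clipping. *ICLR*, 2025.
- Lobanov, Koloskova. Avoiding bias in clipped SGD for overparameterized models under generalized smoothness. arXiv:2605.14800, 2026.
- Pethick et al. Training deep learning models with norm-constrained LMOs. *ICML*, 2025.
- Shen et al. Towards understanding the power and limits of the Muon optimizer: A river-valley perspective. arXiv:2606.21514, 2026.
- Shulgin, Awad, Richtárik, Gorbunov. General analysis of LMO-based optimizers: Beyond bounded variance. *ICML*, 2026.
- Vaswani, Bach, Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. *AISTATS*, 2019.
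- Yu, Tao, Wan, Luo, Zhang. Sign-based optimizers are effective under heavy-tailed noise. arXiv:2602.07425, 2026.
- Zhang, Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528, 2026.
- *Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization.* arXiv:2612.42959.

## A. Analysis

Write $v(x)=\sqrt{2A\Delta(x)+C}$, $\delta_k=\mathbb E\Delta(x^k)$ and $s_k=\mathbb E\|\nabla f(x^k)\|_\star$. Steps are bounded, so these expectations are finite. Jensen's inequality gives $\mathbb Ev(x^k)\le\sqrt{2A\delta_k+C}$.

### A.1. Tools

**Lemma A.1.** *Let $X_i$ be finitely many martingale differences in $\mathbb R^d$ with $\mathbb E[\|X_i\|_2^p\mid\mathcal F_{i-1}]\le a_i^p$, where each $a_i$ is bounded and $\mathcal F_{i-1}$-measurable. Put $Y=(\sum_ia_i^p)^{1/p}$. Then $\mathbb E\|\sum_iX_i\|_2\le3q\,\mathbb EY$. If $Y$ is deterministic, the bound improves to $2Y$.*

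*Proof.* For real martingale differences, von Bahr & Esseen (1965) show $\mathbb E|\sum X_i|^p\le2\sum\mathbb E|X_i|^p$. Apply this to projections on a standard Gaussian vector and average over that vector. This gives $\mathbb E\|\sum X_i\|_2^p\le2\mathbb EY^p$, and hence the second claim.

For the first claim we use the stopping argument of Lenglart (1977). Keep only the terms with $\sum_{j\le i}a_j^p\le u^p$. This selection is predictable and changes nothing on $\{Y\le u\}$. Markov's inequality yields
$$\mathbb P\Big(\big\|\textstyle\sum_i X_i\big\|_2>u\Big)\le\mathbb P(Y>u)+2\,\mathbb E\min\{1,(Y/u)^p\}.$$
Integrating over $u>0$ gives $(1+2q)\mathbb EY$. ∎

In particular,
$$\mathbb E\|g_b(x)-\nabla f(x)\|_2\le2b^{-1/q}\big(v(x)+\beta\|\nabla f(x)\|_2\big). \tag{10}$$

For any vector $m$, smoothness and $\langle m,\mathrm{LMO}(m)\rangle=-\|m\|_\star$ give
$$f(x+\gamma\,\mathrm{LMO}(m))\le f(x)-\gamma\|\nabla f(x)\|_\star+2\gamma\|m-\nabla f(x)\|_\star+\tfrac12L\gamma^2. \tag{11}$$
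In the same way,
$$f\big(x-\eta\tfrac m{\|m\|_2}\big)\le f(x)-\eta\|\nabla f(x)\|_2+2\eta\|m-\nabla f(x)\|_2+\tfrac12L\bar\kappa^2\eta^2. \tag{12}$$

The next lemma is a form of the self-bounding closure of Shulgin et al. (2026).

**Lemma A.2.** *Suppose nonnegative numbers satisfy $\delta_0\le\Delta_0$ and*
$$\delta_{k+1}\le\delta_k+h\big(-s_k+u_k+w\sqrt{2A\delta_k+C}\big)\qquad(k<K),$$
*with $h>0$. With bars denoting averages over $k<K$,*
$$\bar s\le\frac{2\Delta_0}{hK}+2\bar u+2w\sqrt C+2Aw^2hK .$$

*Proof.* Let $R=\max_{k\le K}(\delta_k+h\sum_{i<k}s_i)$. Summing the recursion gives
$$R\le\Delta_0+hK(\bar u+w\sqrt C)+hKw\sqrt{2AR}.$$
The last term is at most $R/2+A(hKw)^2$. Rearrange and use $hK\bar s\le R$. ∎

### A.2. Proof of Theorem 5.1(a)

**Step 1: Parameters.** Put $\underline\beta=\min\{1,\beta\}$, $\bar\beta=\max\{1,\beta\}$, and
$$t=\max\{1,\lfloor(\chi\underline\beta)^\nu\rfloor\},\qquad b=\Big\lceil\max\Big\{(16\bar\beta)^q,\ \frac{(64\rho\sigma/\varepsilon)^q}t\Big\}\Big\rceil. \tag{13}$$
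Let $J=\lceil64\mathcal T\rceil$, $K=(t+1)J$, $\gamma=8\Delta_0/(\varepsilon J)$ and $w=4\rho(tb)^{-1/q}$.

We have $\chi\underline\beta/2\le t^{1/2+1/q}\le\chi$, and therefore $t^{1/2+1/q}b^{1/q}\ge8\chi\beta$. It follows that
$$\frac{4\sqrt t}{\bar\kappa\,b^{1/q}}\le w,\qquad 2w\beta\le\frac{\sqrt t}{\bar\kappa},\qquad w\sigma\le\frac\varepsilon{16}. \tag{14}$$

**Step 2: Cancellation.** Condition on $x^k=x$ and let $a=\|\nabla f(x)\|_2$. Add (11) to $t$ times (12), with $\eta=\gamma/(\bar\kappa\sqrt t)$, and use (10):
$$\begin{aligned}\frac{t+1}\gamma\,\mathbb E[f(x^{k+1})-f(x)]&\le-\|\nabla f(x)\|_\star-\frac{\sqrt t}{\bar\kappa}a+\Big(w+\frac{4\sqrt t}{\bar\kappa b^{1/q}}\Big)\big(v(x)+\beta a\big)+L\gamma\\&\le-\|\nabla f(x)\|_\star+2w\,v(x)+L\gamma .\end{aligned}$$
The second line uses the first two inequalities of (14). Lemma A.2 with $h=\gamma/(t+1)$ gives
$$\mathcal G_K\le\frac{2\Delta_0}{\gamma J}+2L\gamma+4w\sqrt C+8Aw^2\gamma J\le\varepsilon,$$
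because each term is at most $\varepsilon/4$.

**Step 3: Sample Count.** The expected number of LMO steps is $J$, so with probability at least $1/2$ there are at most $2J$. Draw the coins in advance, conditioned on this event. They are independent of the oracle, so conditioning at most doubles $\mathcal G_K$.

The method now makes at most $4Jtb$ oracle calls. By (13),
$$tb\lesssim t\bar\beta^q+(\rho\sigma/\varepsilon)^q,\qquad t\bar\beta^q\le1+\chi^\nu(\beta^\nu+\beta^q).$$
Run the method with $\varepsilon/2$ in place of $\varepsilon$, and output a uniformly random iterate. ∎

### A.3. Proofs of Theorems 5.2 and 6.1(a)

Unrolling (5) gives
$$m^{k+1}-\nabla f(x^k)=(1-\alpha)^{k+1}\big(m^0-\nabla f(x^0)\big)+V_k+D_k,$$
where
$$V_k=\sum_{i\le k}\alpha(1-\alpha)^{k-i}\big(g_b(x^i)-\nabla f(x^i)\big),\qquad D_k=\sum_{i=1}^k(1-\alpha)^{k-i+1}\big(\nabla f(x^{i-1})-\nabla f(x^i)\big).$$
Smoothness gives $\|D_k\|_\star\le L\gamma/\alpha$.

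**Step 1: The Noise Level Changes Slowly.** The $L^p$ norm of the noise at $x$ is at most
$$\phi(x)=v(x)+\beta\bar\kappa\|\nabla f(x)\|_\star.$$
For $C>0$, (3) gives $\|\nabla v\|_\star=A\|\nabla f\|_\star/v\le\sqrt{AL}$. The Lipschitz bound extends to $C=0$ by taking a limit. So $\phi$ is Lipschitz with constant $\Lambda=\sqrt{AL}+\beta\bar\kappa L$.

Since $j(1-\alpha)^{j/2}\le1/\alpha$ and $\sqrt{1-\alpha}\le1-\alpha/2$, along every trajectory
$$(1-\alpha)^j\phi(x^{k-j})\le(1-\alpha/2)^j\big(\phi(x^k)+\Lambda\gamma/\alpha\big).$$
Apply Lemma A.1 to the individual samples in $V_k$. Here $Y\le2(\alpha/b)^{1/q}(\phi(x^k)+\Lambda\gamma/\alpha)$, so
$$2\,\mathbb E\|V_k\|_\star\le w\big(\sqrt{2A\delta_k+C}+\beta\bar\kappa s_k+\Lambda\gamma/\alpha\big).$$

**Step 2: Absorption and Closure.** The hypothesis on $b/\alpha$ says that $w\beta\bar\kappa\le1/2$. Hence $w\Lambda\le L+Aw^2/2$. Using (11) and $1/\alpha\le K$,
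$$\delta_{k+1}\le\delta_k+\gamma\Big(-\frac{s_k}2+2(1-\alpha)^{k+1}E_0+\frac{4L\gamma}\alpha+\frac{Aw^2\gamma K}2+w\sqrt{2A\delta_k+C}\Big).$$
Lemma A.2, applied to $s_k/2$, proves (8).

Under the choices of Theorem 6.1(a), we have $w\sigma\le\varepsilon/25$, and (3) gives $E_0\le\sqrt{2L\Delta_0}$. Each term of (8) is then at most $\varepsilon/5$. Finally, $Kb\le1601\,\mathcal TM_0$. ∎

## B. Lower Bounds for All Algorithms

### B.1. Two Hard Families

A *chain of length $T$ with constants $(H,\zeta)$* consists of:

- random keys $u_1,\dots,u_M$, where $T\le M\le8T$;
- a function $h:\mathbb R^k\to\mathbb R$ determined by the keys;
- sets $S_i\subset\mathbb R^k$, each determined by $u_i$;
- vector fields $G_j$, $0\le j\le T$, each determined by $u_1,\dots,u_j$.

The *level* of $y$ is the largest $i$ with $y\in S_i$, or $0$ if there is none. We require:

- **(C1)** $h$ is $H$-smooth in a specified norm, and $h(0)-\inf h\le HT$.
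- **(C2)** If $y$ has level $j<T$, then $\nabla h(y)=G_{j+1}(y)$ and $\|\nabla h(y)\|_2\ge1$.
- **(C3)** $\mathbb P(y\in S_i\mid u_1,\dots,u_j)\le\zeta$ for all $y$ and all $j<i$.

**Lemma B.1 (Euclidean chain).** *There is a universal $H\ge1$ such that, for $\zeta\in(0,1/2]$ and $k\ge HT\log(2/\zeta)$, a chain with constants $(H,\zeta)$ exists for the Euclidean norm. At every $y$ of level $j<T$, it also satisfies*
$$\|G_{j+1}(y)-G_j(y)\|_2\le H,\qquad h(y)-\inf h\ge T. \tag{15}$$

*Proof.* We use the construction of Carmon et al. (2020). Let $\Psi(a)=\exp(1-(2a-1)^{-2})$ for $a>1/2$ and $\Psi(a)=0$ otherwise. Let $\Phi(a)=\sqrt e\int_{-\infty}^ae^{-s^2/2}ds$. With $z_0=1$, define
$$F_j(z)=\sum_{i=1}^j\big[\Psi(-z_{i-1})\Phi(-z_i)-\Psi(z_{i-1})\Phi(z_i)\big].$$
Each summand has absolute value at most $12$ and a gradient bounded by a universal constant. Lemma 2 of Arjevani et al. (2023) gives the following facts:

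- $F_M(0)-\inf F_M\le12M$.
- $\nabla F_M$ is $152$-Lipschitz, and $\|\nabla F_M\|_\infty\le23$.
- If $|z_M|\le1$, some index $i$ has $|z_i|\le1$ and $|\partial_iF_M(z)|\ge1$.

Take $M=8T$, and let $U=(u_1,\dots,u_M)$ be a uniformly random orthonormal frame. Put $R=230\sqrt M$, $s(y)=(1+\|y\|_2^2/R^2)^{-1/2}$ and $\pi(y)=s(y)y$. Define
$$h_j(y)=2F_j(U^\top\pi(y))+\tfrac15\|y\|_2^2,\qquad h=h_M,\qquad G_j=\nabla h_j,$$
and $S_i=\{y:|\langle u_i,\pi(y)\rangle|\ge1/2\}$.

The Jacobian of $\pi$ is $s(I-\pi\pi^\top/R^2)$, and its second derivative is $O(1/R)$. Since $\|\nabla F_M\|_2\le R/10$, this gives (C1) and the first part of (15).

At a point of level $j<T$, the summands after the $(j+1)$-st vanish in a neighborhood, so $\nabla h=G_{j+1}$. If $\|y\|_2\ge R/2$, then
$$\tfrac12\|\nabla h\|_2\ge(1-2/\sqrt5)R/10\ge1.$$
Otherwise $s\ge2/\sqrt5$, and the index $i$ from the third fact satisfies
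$$\tfrac12|\langle u_i,\nabla h(y)\rangle|\ge\tfrac2{\sqrt5}\big(1-\tfrac1{20}\big)-\tfrac{\sqrt5}{10}>\tfrac12 .$$
This proves (C2).

At such a point, $h(y)\ge-24T$. The point $y^*$ with $\pi(y^*)=U\mathbf 1$ has $\|y^*\|_2^2\le2M$, and $F_M(\mathbf 1)=-M\Phi(1)\le-2M$. Thus $h(y^*)\le-28T$, which completes (15).

Finally, given $u_1,\dots,u_j$, a later key is uniform on the unit sphere of a subspace of dimension at least $k/2$. As $\|\pi\|_2\le R$, spherical concentration bounds the probability in (C3) by $2e^{-k/(16R^2)}$. This is at most $\zeta$ for large $H$. ∎

For the sign geometry we need a chain that is smooth in $\ell_\infty$. We encode keys by random signs, a device that Zhang & Lin (2026) use and attribute to Jin. Recursive hard instances also appear in arXiv:2612.42959. The lemma below is a tool, and we claim no novelty for the exact-gradient lower bound it implies.

**Lemma B.2 ($\ell_\infty$ chain).** *After enlarging $H$, the same condition on $k$ gives a chain for the $\ell_\infty$ norm with constants $(H_1,\zeta)$, where $H_1=O(\log^{O(1)}(2T/\zeta))$.*

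*Proof.* Fix three smooth nondecreasing functions:

- $\psi$ is odd, equals the identity on $[-1,1]$, is constant on $[2,\infty)$, and has $\psi'\le1$.
- $\Gamma$ equals $0$ on $(-\infty,1/2]$ and $1$ on $[3/4,\infty)$.
- $\Theta$ equals $0$ on $(-\infty,1/4]$ and has $\Theta'\ge1$ on $[1/2,3/4]$.

Let $\ell=\lceil128\log(1/\zeta)\rceil$. Coordinates are grouped in blocks of size $\ell$. Each coordinate $i$ has a scale $R_i$, constant on its block. A key is an independent uniform sign vector $u$ on one block, and its *score* is
$$y(x)=\frac1\ell\sum_{i\in\text{block}}u_i\,\psi(x_i/R_i)\in[-2,2].$$
Its set is $\{x:y(x)\ge1/4\}$. Hoeffding's inequality gives (C3). If $y(x)<1$, some coordinate of the block has $u_ix_i\le R_i$.

**Step 1: The Inductive Statement.** Measure derivatives as multilinear forms on $\ell_\infty$. A *gadget of size $W$ and constant $Q\ge1$* is a function $F(x)$ given by a fixed smooth function of an ordered list of scores. Denote the last score by $y_*$. We require:

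- **(G1)** $\|\nabla^aF\|\le QW^{1-a/2}$ for $a=0,1,2$, and the last key has scale at least $\sqrt W$.
- **(G2)** If $y_*(x)<3/4$, there are a coordinate $i$ and a sign $s$ with
$$sx_i\le R_i,\qquad s\,\partial_iF(x)\le-\psi'(x_i/R_i)/\ell,\qquad s\,\partial_iy_*(x)\ge0 .$$
- **(G3)** If all scores after position $m$ are below $1/4$, then setting those after position $m+1$ to zero does not change $F$.

A single key of scale $4$, with $F=-4y$, is a gadget of size $4$ and constant $O(1)$.

**Step 2: The Recursion.** Take a gadget of size $W$ and an integer $2\le n\le\sqrt W$. Place $n$ independent copies $F_1,\dots,F_n$ on the same coordinates, with last scores $y_{*,j}$. Add $n$ keys on new disjoint blocks of scale $W$, with scores $y_1,\dots,y_n$. Order the keys as follows: those of $F_1$, new key 1, those of $F_2$, new key 2, and so on. Define
$$\omega_j=(1-\Gamma(y_j))\prod_{l<j}\Gamma(y_l),\qquad \phi_j=F_j-W\,\Gamma(y_{*,j})(2+y_j),$$
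$$F^+=\sum_j\omega_j\phi_j-\Lambda QW\sum_j\Theta(y_j),$$
where $\Lambda$ is a large universal constant. We show that $F^+$ is a gadget of size $nW$ and constant $O(Q)$.

*Property (G1).* We have $\|\nabla^a\phi_j\|=O(QW^{1-a/2})$. The vector $\omega$ is affine in each variable $\Gamma(y_l)\in[0,1]$, and $\|\omega\|_1\le1$. Its first and second partial derivatives in these variables therefore have $\ell_1$ norm at most $4$. Hence
$$\sum_j\|\nabla^a\omega_j\|=O((n/W)^a)=O(W^{-a/2}).$$
By the product rule, the first sum in $F^+$ has $a$-th derivative $O(QW^{1-a/2})$. The second has $a$-th derivative $O(QnW^{1-a})$. Both are $O(Q(nW)^{1-a/2})$. The last key has scale $W\ge\sqrt{nW}$.

*Property (G2).* Suppose $y_n<3/4$, and let $j$ be the first index with $y_j<3/4$. Regard $F^+$ as a function of the old coordinates and of $y_1,\dots,y_n$.

If $y_j\ge1/2$, then $\partial F^+/\partial y_j\le O(QW)-\Lambda QW\le-W$ for large $\Lambda$.

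If $y_j<1/2$, hold the other new scores fixed. Locally,
$$F^+=\phi_j-\Lambda QW\,\Theta(y_j)+\text{const}.$$
When $y_{*,j}\ge3/4$, this again gives $\partial F^+/\partial y_j\le-W$.

In these two cases, choose $i$ in the $j$-th new block with $u_ix_i\le W$, and take $s=u_i$. Then $s\,\partial_iy_j=\psi'(x_i/W)/(\ell W)$, and (G2) follows.

In the remaining case, $y_j<1/2$ and $y_{*,j}<3/4$. Use the pair $(i,s)$ supplied by $F_j$. Since $s\,\partial_iy_{*,j}\ge0$ and $2+y_j\ge0$, we get $s\,\partial_iF^+\le s\,\partial_iF_j$. Also $\partial_iy_n=0$.

*Property (G3).* There is nothing to prove if $m$ is the last position. Otherwise let new key $j$ be the first new key after position $m$. Then $\Gamma(y_l)=\Theta(y_l)=0$ for $l\ge j$, both before and after zeroing. So only $\phi_j$ can involve scores after position $m$.

If new key $j$ is at position $m+1$, no later score is involved. If it is not, then position $m+1$ belongs to $F_j$ and $y_{*,j}<1/4$. In that case $\phi_j=F_j$, and (G3) for $F_j$ applies.

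**Step 3: From a Gadget to a Chain.** Iterate with $n=\lfloor\sqrt W\rfloor$ until the size reaches $4T$, using the smallest sufficient $n$ in the last round. The final size lies in $[4T,8T]$. Every round but the last raises $W$ to at least $W^{5/4}$. There are therefore $O(\log\log(8T))$ rounds, and $Q=O(\log^{O(1)}(8T))$.

The number $M$ of keys obeys $M^+/W^+=M/W+1/W$, and the size at least doubles in each round. So $W/4\le M\le W$. At most $8T\ell$ coordinates are used.

Add the smooth nonnegative regularizer
$$\mathcal R(x)=\frac1\ell\sum_i\big(|x_i|-R_i|\psi(x_i/R_i)|\big),$$
summed over the coordinates in use, and put $h=\ell(F+\mathcal R)$. We have
$$\|\nabla^2\mathcal R\|=O\Big(1+\sum_{\text{rounds}}n/W\Big)=O(1).$$
So (C1) holds with $H_1=O(\ell Q)$.

If $sx_i\le R_i$, then $s\,\partial_i\mathcal R=-(1-\psi'(x_i/R_i))/\ell$. At a point of level below $T$ we have $y_*<1/4$, so (G2) gives $s\,\partial_ih\le-1$ for some $i$ and $s$. Let $G_j$ be the gradient of the function obtained from $h$ by setting all scores after position $j$ to zero. Property (G3), applied in a neighborhood of the point, completes (C2). ∎

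### B.2. Limited Progress

The next lemma is the probabilistic zero-chain argument of Arjevani et al. (2023), applied to two chains at once.

**Lemma B.3.** *Take one or two independent chains of lengths $T_i$, each evaluated at a fixed linear image of the query. Each oracle call draws independent coins $z_i\sim\mathrm{Bernoulli}(\theta_i)$. Suppose that whenever all levels satisfy $j_i<T_i$, the answer is determined by the query, the coins, the levels, and the first $j_i+z_i$ keys of each chain. If*
$$N\le\min_i\frac{T_i}{8\theta_i}\qquad\text{and}\qquad 64(N+1)\,\zeta\max_iT_i\le1,$$
*then the output of any $N$-call algorithm has all levels below $T_i$ with probability at least $1/2$.*

*Proof.* Treat the output as query $N+1$. Let $c_i(m)$ count the successes of coin $i$ before call $m$. By Markov's inequality, with probability at least $3/4$ we have $c_i(N+1)<T_i$ for all $i$. Fix such coins, and fix the algorithm's random seed.

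Consider an auxiliary run in which the levels of query $m$ are computed from the first $c_i(m)$ keys only. By induction, query $m$ of this run depends only on those keys. By (C3) and a union bound, with probability at least $3/4$ no query lies in the set of a later key. On that event the two runs coincide, and the output has levels at most $c_i(N+1)$. The overall probability is at least $9/16$. ∎

### B.3. Proof of Theorem 5.1(b,c)

Here $\bar\kappa=1$ and $\rho=\chi$.

**Step 1: Two Subspaces.** We choose orthogonal $k$-dimensional subspaces $E_1,E_2$ such that, for a universal $D\ge1$,
$$\|v_1+v_2\|_\star\ge\chi\|v_2\|_2/D\qquad(v_i\in E_i). \tag{16}$$
We use Kashin's theorem (1977): $\mathbb R^m$ has a subspace of dimension $\lfloor m/2\rfloor$ on which $\|v\|_1\ge c\sqrt m\|v\|_2$, with $c>0$ universal.

- *Euclidean norm.* Any orthogonal pair works.
- *Spectral norm, $n\ge(r+1)k$.* Let $E_2=\{[I_r\otimes y^\top,\,0]:y\in\mathbb R^k\}$. Let $E_1$ occupy the first row of $k$ further columns. Deleting columns does not increase the nuclear norm, so (16) holds.
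- *Spectral norm, $r\ge2k$.* Take $E_2$ inside a Kashin subspace of the diagonal, and $E_1$ in the rest of the first row. The nuclear norm dominates the $\ell_1$ norm of the diagonal.
- *$\ell_\infty$ norm.* Let $E_1$ be the first $k$ coordinates. Take $E_2$ inside a Kashin subspace of the others.

In the first three cases, $\|v\|_\star=\|v\|_2$ on $E_1$. Let $P_i:\mathbb R^d\to\mathbb R^k$ give orthonormal coordinates of the projection onto $E_i$. In the last case, $P_1$ is coordinate restriction.

Let $t$ be as in (13), and put
$$T=\Big\lfloor\frac{\mathcal T}{64H^2D^2}\Big\rfloor,\qquad \zeta=\frac1{128(N^\star)^2}.$$
For large $c_0$ we have $T\ge1$ and $T\gtrsim\mathcal T$. For large $c_1$, chains of lengths $T$ and $tT$ fit in $\mathbb R^k$. Since $tT\le N^\star$, the second condition of Lemma B.3 holds for all $N\le N^\star$.

For $z\sim\mathrm{Bernoulli}(\theta)$ we will use
$$\|z/\theta-1\|_{L^p}\le2\theta^{-1/q}\,\mathbf 1\{\theta<1\}. \tag{17}$$

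**Step 2: The Target.** Let $h_2$ be a Euclidean chain of length $T$, with vector fields $G_j$. Set
$$f_2(x)=\lambda_2s_2\,h_2(P_2x/s_2),\qquad\lambda_2=\frac{4D\varepsilon}\chi,\qquad s_2=\frac{\Delta_0}{2H\lambda_2T}.$$
Its initial gap is at most $\Delta_0/2$. Its smoothness constant in $\|\cdot\|$ is at most
$$\chi^2H\lambda_2/s_2=32H^2D^2\varepsilon^2T/\Delta_0\le L/2.$$
At level $j<T$, define the unbiased estimate
$$g_2(x)=\lambda_2P_2^\top\Big[G_j+\frac{z_2}{\theta_2}(G_{j+1}-G_j)\Big](P_2x/s_2). \tag{18}$$
Zhang & Lin (2026) use a similar truncation. By (15) and (17), the noise of (18) has $L^p$ norm at most $2H\lambda_2\theta_2^{-1/q}$, and it vanishes if $\theta_2=1$.

In both instances below, (16) and (C2) give $\|\nabla f\|_\star\ge4\varepsilon$ wherever the target level is below $T$. So whenever Lemma B.3 applies, $\mathbb E\|\nabla f(\hat x)\|_\star\ge2\varepsilon$ on average over the keys. The same then holds for some fixed choice of keys.

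**Step 3: The $A$ and $C$ Terms.** Take $f=f_2$. Return (18) at levels below $T$, and the exact gradient elsewhere. At levels below $T$, (15) gives $\Delta(x)\ge\Delta_0/(2H)$, so the right side of (4) is at least $\sigma^2/H^2$. Thus (4) holds for
$$\theta_2=\min\{1,(2H^2\lambda_2/\sigma)^q\},$$
with $\theta_2=1$ when $\sigma=0$. Lemma B.3 gives
$$\mathfrak N(\varepsilon)\gtrsim\mathcal T\big[1+(\rho\sigma/\varepsilon)^q\big]. \tag{19}$$

**Step 4: The Decoy and the $\beta$ Term.** If $\chi\beta<1$, the middle term in the bracket of (7) is at most $2$, and (19) suffices. Assume $\chi\beta\ge1$. Then
$$\tfrac12(\chi\underline\beta)^\nu\le t\le(\chi\underline\beta)^\nu.$$

Let $h_1$ be an independent chain of length $tT$. For part (b), use Lemma B.1 and set $H_1=H$. For part (c), use Lemma B.2. Put
$$f_1(x)=\lambda_1s_1\,h_1(P_1x/s_1),\qquad\lambda_1=\frac\varepsilon{H_1\sqrt t},\qquad s_1=\frac{\Delta_0}{2H_1\lambda_1tT}.$$
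In part (b), $\|P_1^\top v\|_\star=\|v\|_2$, and so $\|P_1x\|_2\le\|x\|$ by duality. In part (c), $h_1$ is smooth in $\ell_\infty$. In both cases the smoothness constant of $f_1$ is at most
$$H_1\lambda_1/s_1=2\varepsilon^2T/\Delta_0\le L/2,$$
and its initial gap is at most $\Delta_0/2$. Hence $f=f_1+f_2$ is admissible.

The oracle returns $(z_1/\theta_1)\nabla f_1(x)+g_2(x)$. Here $g_2$ is given by (18) if *both* levels are below their chain lengths, and $g_2=\nabla f_2$ otherwise. Choose
$$\theta_1=\min\{1,(4/\beta)^q\},\qquad\theta_2=\min\Big\{1,\Big(\frac{4H\lambda_2}{\beta\lambda_1}\Big)^q\Big\}.$$
By (17), the noise of the first term has $L^p$ norm at most $\frac\beta2\|\nabla f_1(x)\|_2$. The noise of the second has $L^p$ norm at most $\beta\lambda_1/2$, and it is present only where $\|\nabla f_1(x)\|_2\ge\lambda_1$. Orthogonality gives $\|\nabla f_1\|_2\le\|\nabla f\|_2$. So (4) holds even with $A=C=0$.

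Finally, $\chi\beta/\sqrt t=\bar\beta\,\chi\underline\beta/\sqrt t\ge\bar\beta\,t^{1/q}$. Therefore
$$\frac{tT}{\theta_1}\gtrsim t\bar\beta^q\,T,\qquad\frac T{\theta_2}\ge T\Big(\frac{\chi\beta}{16HDH_1\sqrt t}\Big)^q\gtrsim\frac{t\bar\beta^q\,T}{H_1^q}.$$
Since $t\bar\beta^q\ge\chi^\nu(\beta^\nu+\beta^q)/4$, Lemma B.3 gives
$$\mathfrak N(\varepsilon)\gtrsim\mathcal T\chi^\nu(\beta^\nu+\beta^q)/H_1^q .$$
Combining this with (19) proves (b) and (c). ∎

## C. Lower Bound for Momentum LMO

We prove Theorem 6.1(b) by bounding the two factors of $Kb=(\alpha K)(b/\alpha)$.

It suffices to work in $\ell_\infty^r$. For the spectral norm, apply the same functions to the diagonal. The momentum is then diagonal, and the diagonal of any spectral LMO output is a valid $\ell_\infty$ LMO output.

### C.1. The Bound $\alpha K\gtrsim\mathcal T$

We use exact gradients and functions of the first coordinate $x$ only. Let $R_{\mu,X}$ have derivative $-\mu$ on $(-\infty,X]$ and $0$ on $[2X,\infty)$, with affine interpolation in between. Its initial gap is $3\mu X/2$, and its smoothness constant is $\mu/X$. Put $\lambda=16\varepsilon$ and $\ell=2\pi\lambda/L$. We take $c_0$ large throughout.

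**Short Runs.** If $K\gamma\le\Delta_0/(4\varepsilon)$, the admissible function $R_{2\varepsilon,\Delta_0/(4\varepsilon)}$ gives $\mathcal G_K=2\varepsilon$. Hence $K\gamma>\Delta_0/(4\varepsilon)\ge4\ell$.

**Large Steps.** If $\gamma\ge\ell$, let $P=\gamma/\lfloor\gamma/\ell\rfloor\in[\ell,2\ell]$ and $f'(x)=-\lambda\cos(2\pi x/P)$. This resembles the one-dimensional constructions of Chewi et al. (2023). The function is $L$-smooth, with gap at most $2\lambda^2/L\le\Delta_0$. The iterates are $x^k=k\gamma$, and $\mathcal G_K=\lambda>\varepsilon$. Hence $\gamma<\ell$.

**The Remaining Case.** Let $n=\lceil\ell/\gamma\rceil\ge2$, so that $n\gamma\in[\ell,2\ell]$ and $K\ge2n$. With $\mu=2\alpha n\lambda$ and $X=K\gamma$, define
$$f'(x)=R_{\mu,X}'(x)-\lambda\sin\big(\pi x/(n\gamma)\big).$$
Suppose $\alpha K\le L\Delta_0/(24\pi\lambda^2)$. Then $\mu X\le\Delta_0/3$ and $\mu/X\le16\varepsilon^2/(3\Delta_0)\le L/2$. The oscillating part is $L/2$-smooth, with range at most $8\lambda^2/L\le\Delta_0/2$. So $f$ is admissible.

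The partial sums of $\sin(\pi i/n)$, starting at $i=0$, lie in $[0,n]$. Summation by parts gives
$$\sum_{i\le k}(1-\alpha)^{k-i}\sin(\pi i/n)\ge-\alpha n\sum_{j<k}(1-\alpha)^j .$$
By induction and the choice of $\mu$, the momentum is negative at every step, and $x^k=k\gamma$.

Over each period of $2n$ steps, $|f'(x^k)|$ sums to at least $\lambda\cot(\pi/(2n))\ge\lambda n/2$. Complete periods cover at least half of the run. So $\mathcal G_K\ge\lambda/8=2\varepsilon$, a contradiction. Therefore $\alpha K\gtrsim\mathcal T$.

### C.2. The Bound $b/\alpha\gtrsim1+(\chi\beta)^q$

Since $b/\alpha\ge1$, we may assume $\theta:=(8/(\beta\sqrt{r-1}))^q<1$. We use skewed noise, as in the counterexamples of Karimireddy et al. (2019), with one large coordinate that makes this noise admissible.

Let $\mu=2\varepsilon/(r-1)$ and $G=(\varepsilon,\mu,\dots,\mu)$. Define
$$f(x)=\varphi(\langle G,x\rangle),\qquad \varphi'(u)=\min\{1,(1+u/\Delta_0)_+\}.$$
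The initial gap is $\Delta_0/2$, and the smoothness constant is $9\varepsilon^2/\Delta_0\le L$. With $z\sim\mathrm{Bernoulli}(\theta)$, the oracle returns
$$g(x)=\varphi'(\langle G,x\rangle)\big[G+2\mu(z/\theta-1)(0,1,\dots,1)\big].$$
By (17), its noise has $L^p$ norm at most $\beta\varepsilon\varphi'\le\beta\|\nabla f(x)\|_2$. So (4) holds with $A=C=0$.

Suppose $\omega:=b\theta/\alpha\le2^{-10}$. Let $Z_i$ count the successes in batch $i$. For averages of i.i.d. nonnegative variables, Doob's maximal inequality for reverse martingales bounds by $1/2$ the probability that some average exceeds twice the mean. So with probability at least $1/2$,
$$\sum_{i<k}Z_i\le2\alpha\omega k\qquad\text{for all }k\ge1. \tag{20}$$
Work on this event. As long as the iterates satisfy $\langle G,x^i\rangle\ge0$, the first coordinate of $m^{k+1}$ is positive. Each other coordinate equals
$$\mu\Big[\frac2\omega\sum_{i\le k}(1-\alpha)^{k-i}Z_i-\big(1-(1-\alpha)^{k+1}\big)\Big].$$

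Call $k$ *exceptional* if this expression is nonnegative. An exceptional $k$ has some $Z_i\ge1$ with $i\le k$. Then (20) forces $k+1\ge1/\alpha$, so $1-(1-\alpha)^{k+1}\ge1/2$. Consequently $\sum_{i\le k}(1-\alpha)^{k-i}Z_i\ge\omega/4$. Taking square roots, and using that the $Z_i$ are integers,
$$\sum_{i\le k}(1-\alpha/2)^{k-i}Z_i\ge\sqrt\omega/2 .$$
Sum this over the exceptional indices and apply (20). At most $8\sqrt\omega\,k\le k/4$ of the first $k$ indices are exceptional.

A non-exceptional step increases $\langle G,x\rangle$ by $\gamma\varepsilon$. An exceptional step decreases it by at most $3\gamma\varepsilon$. By induction, $\langle G,x^k\rangle\ge0$ and $\|\nabla f(x^k)\|_1=3\varepsilon$ for all $k$. Thus $\mathcal G_K\ge3\varepsilon/2$, a contradiction.

Hence $b/\alpha>2^{-10}/\theta\gtrsim(\chi\beta)^q$. Multiplying by the bound of Section C.1 proves Theorem 6.1(b). ∎
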